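# Error Exponents in Finite-Memory Testing: A Mathematical Framework for Composite and Multiple Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1970, Hellman and Cover found the smallest error with which an $S$-state machine can distinguish two distributions from unlimited samples. Their proof sorts the states by one likelihood ratio, and it does not extend to more hypotheses. We replace the sorting by a sweep of halfspaces in which each state pays for one step. This gives the optimal error, up to a factor independent of $S$, for testing a simple null against any finite set of alternatives. For three hypotheses, it gives the exact exponential trade-off among the three pairwise confusions. It also gives the exact minimax exponent whenever a symmetry exchanges two hypotheses, and the exponent within a factor $1.21$ for every triple. A second argument gives the exact exponent for any number of coins.

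## 1 Introduction

Inference with finite memory is studied because it (i) separates the cost of storage from the cost of data, (ii) describes devices that must run indefinitely, and (iii) models learners with bounded recall [9]. The literature considers two kinds of machines. *Time-varying* machines have a free clock and can reach vanishing error with a few states [2]. *Time-invariant* machines, our subject, pay for everything they store.

There are three testing scenarios: (a) *binary*, with two candidate distributions; (b) *one-versus-rest*, with a simple null and a composite alternative; and (c) *$M$-way*, where the machine must name one of $M$ distributions. Hellman and Cover [1] solved scenario (a). The optimal minimax error is

$$
\frac{1}{1+e^{(S-1)\Delta_{12}/2}},\qquad \Delta_{ij}=\ln\max_x\frac{P_i(x)}{P_j(x)}-\ln\min_x\frac{P_i(x)}{P_j(x)} .
$$

In scenarios (b) and (c), several pairs of hypotheses compete for the same states. Applying the binary bound to each pair ignores this competition, while building a separate machine for each pair ignores possible sharing. To our knowledge, the optimal exponents have remained unknown outside special cases [3, 4, 5].

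Two lines of work are closest to ours. The first is the classical study of multiple hypotheses:

- Sagalowicz [3] and Yakowitz [4] gave constructions, bounds and special cases. Our one-versus-rest formula and three-way trade-off need no symmetry or ordering of the hypotheses.
- Chandrasekaran and Lakshmanan [5] described the multiple-hypothesis problem as open. For three coins, they came within one bit of optimal memory, which is a factor of two in states. We find the exact exponent for any number of coins, and come asymptotically within $0.28$ bits for every triple on a finite alphabet.

The second is recent work on composite hypotheses:

- Berg, Ordentlich and Shayevitz [8] bound the number of states needed to test uniformity with constant error. We determine the exact rate at which the error decays.
- Managoli and Prabhakaran [10] find the exact exponent when an adversary may choose a new distribution for every sample. In our setting the distribution stays fixed, so the null can be tested even when it is a mixture of the alternatives.

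We make three contributions, all for distributions of full support on a finite alphabet:

- We solve the one-versus-rest scenario for every finite set of alternatives.
- For three hypotheses, we characterize the achievable exponents of the pairwise confusions. We determine the minimax exponent exactly under one symmetry, and within a factor $(1+\sqrt2)/2$ in general.
- We find the exact $M$-way exponent for coins. We also find it for every triple among irreducible machines with few branching states.

We do not obtain the exact $M$-way exponent in full generality. Section 4 states what remains open.

Lemmas 1 and 2 supply the lower bounds in Theorems 1 to 3, and Lemma 3 supplies the machines. Theorems 4 and 5 rest on the Markov chain tree theorem.

## 2 Mathematical framework for finite-memory testing

Let $P_1,\dots,P_M$ be distinct distributions on a finite alphabet, with $\rho=\min_{j,x}P_j(x)>0$. For a function $f$ on the alphabet, write $P_j(f)=\sum_xP_j(x)f(x)$. Write $z_+=\max(z,0)$. The notation $A\asymp B$ means that, for all large $S$, the ratio $A/B$ lies between positive constants that depend only on the hypotheses.

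**Definition 1** (Machine)**:** *A machine has at most $S$ states and an initial state. On reading $x$ in state $s$, it moves to $s'$ with probability $W(s'|s,x)$. In state $s$ it announces $i$ with probability $u_i(s)$. Let $\pi_j$ be the limit of its time-averaged state distribution on i.i.d. samples from $P_j$, and set*

$$
\varepsilon_{ij}=\sum_su_i(s)\pi_j(s).
$$

*The $M$-way error is $\max_j(1-\varepsilon_{jj})$. The one-versus-rest error, with null $P_1$, is $\max\{1-\varepsilon_{11},\varepsilon_{12},\dots,\varepsilon_{1M}\}$. In either scenario, $\delta^*(S)$ is the infimum of the error over all machines.*

Thus $\varepsilon_{ij}$ is the probability of announcing $i$ when $j$ is true. We call a machine *positive* if all $W(s'|s,x)$ and $u_i(s)$ are positive. Lower bounds for positive machines extend to all machines (Appendix A).

**Definition 2** (Steps and Gains)**:** *A step is a vector $d\in\mathbb R^M$ of the form*

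$$
d_j=\ln\frac{P_j(f)}{P_j(h)},
$$

*where $f,h\ge0$ are not identically zero. Its gain for hypothesis $i$ is $\big((d_i-d_j)_+\big)_{j\ne i}$. The convex hull of these gains is denoted $G_i$.*

The negative of a step is a step. Each $G_i$ is compact and contains $0$. The largest possible value of $d_i-d_j$ is $\Delta_{ij}\le2\ln(1/\rho)$.

A step describes one rung of a counter that moves up at rate $f(x)$ and down at rate $h(x)$. Such a rung may favor $P_i$ over one competitor while favoring another competitor over $P_i$. The gain records only the favorable comparisons.

### 2.1 Bounding every machine

Fix a positive machine. Attach to each state $s$ the cone

$$
R(s)=\Big\{\big(\pi_j(s)P_j(f)\big)_{j=1}^M:\ f\ge0,\ f\not\equiv0\Big\}.
$$

It contains the vector $\pi(s)=(\pi_j(s))_j$. It also contains the vector of stationary flows along any transition out of $s$.

**Definition 3** (Capture)**:** *For a hypothesis $i$ and a vector $b=(b_j)_{j\neq i}$, let*

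$$
H_i(b)=\Big\{y\in(0,\infty)^M:\ \sum_{j\ne i}e^{b_j}y_j\le y_i\Big\}.
$$

*We say that $H_i(b)$ captures $s$ if $R(s)\subseteq H_i(b)$.*

Lowering any coordinate of $b$ enlarges the halfspace, so captured states stay captured.

**Lemma 1** (Single-State Lemma)**:** *If $R(s)$ meets $H_i(b)$, there is a step $d$ such that $H_i(b')$ captures $s$, where $b'_j=b_j-(d_i-d_j)_+$.*

*Proof: See Appendix B.* $\square$

The lemma uses one step for all competitors $j$. Choosing the worst step for each competitor separately would only recover the pairwise bound.

**Lemma 2** (Sweep Lemma)**:** *For a positive machine and a hypothesis $i$, set*

$$
b_{ij}(0)=\ln\frac{\rho\,\varepsilon_{ii}}{(M-1)\,\varepsilon_{ij}}\qquad(j\ne i).
$$

*There are steps $d^1,\dots,d^{m_i}$, with $m_i\le S-1$, such that the vectors defined by*

$$
b_{ij}(t)=b_{ij}(t-1)-(d^t_i-d^t_j)_+
$$

*have two properties: $H_i(b_i(t))$ captures at least $t+1$ states, and $H_i(b_i(m_i))$ captures every state.*

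*Proof: See Appendix B.* $\square$

### 2.2 Building machines

Let $\mathcal G$ be the set of arrays $g=(g_{ij})_{i\ne j}$ whose $i$th row lies in $t_iG_i$, for some $t_i\ge0$ with $\sum_it_i\le1$. This set is compact and convex. The number $t_i$ is the share of states devoted to hypothesis $i$.

**Lemma 3** (Construction Lemma)**:** *There is a constant $C$, depending only on $M$ and $\rho$, with the following property. For every $g\in\mathcal G$, $\lambda\in\mathbb R^M$ and $S>M^2$, some irreducible machine satisfies*

$$
\varepsilon_{ij}\le C\exp(\lambda_i-\lambda_j-Sg_{ij})\qquad(i\ne j).
$$

*Proof: See Appendix C.* $\square$

The machine has one arm per hypothesis, and each arm is a series of counters. Every counter has a rarely used bypass. The bypass removes the unfavorable comparisons, which realizes the positive part in Definition 2.

## 3 Optimality analysis of testing scenarios

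Table 1 summarizes the results. An exponent $E$ means an optimal error of $e^{-ES+o(S)}$.

**Table 1: Optimal error exponents.**

| Scenario | Exponent | Source |
|---|---|---|
| Binary | $\Delta_{12}/2$ | [1] |
| One-versus-rest, any $M$ | $\Gamma/2$ | Theorem 1 |
| Three-way, one symmetry | $E^-=E^+$ | Theorem 3 |
| Three-way, arbitrary | between $E^-$ and $1.21E^-$ | Theorem 3 |
| Three-way, irreducible with few branching states | $E^-$ | Theorem 4 |
| $M$ coins | $\big(2\sum_i1/\Delta_{i,i+1}\big)^{-1}$ | Theorem 5 |

### 3.1 One-versus-rest

Define

$$
\Gamma=\max_{g\in G_1}\min_{j\ne1}g_j=\min_{\mu}\max_{d}\sum_{j\ne1}\mu_j(d_1-d_j)_+ .
$$

Here $\mu$ ranges over priors on the alternatives and $d$ over steps. The two expressions agree by the minimax theorem.

**Theorem 1** (Composite Alternative Theorem)**:** *In the one-versus-rest scenario, $\delta^*(S)\asymp e^{-S\Gamma/2}$. More precisely, every machine with error $\delta$ satisfies*

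$$
\delta^2\ge\frac{\rho}{M-1}\,(1-\delta)^2\,e^{-(S-1)\Gamma}.
$$

*Proof: See Appendix D.* $\square$

For $M=2$ we have $\Gamma=\Delta_{12}$, which recovers the Hellman–Cover exponent. With two alternatives the answer can already differ from the pairwise one.

**Corollary 1** (Two-Sided Coin Corollary)**:** *For coins with biases $p_2<p_1<p_3$, we have $1/\Gamma=1/\Delta_{12}+1/\Delta_{13}$.*

*Proof: See Appendix D.* $\square$

In this example no step helps against both alternatives, so their memory costs add.

### 3.2 Three hypotheses

A machine can trade $\varepsilon_{ij}$ against $\varepsilon_{ji}$ by staying longer in some states. As in the binary scenario, memory limits their product.

**Theorem 2** (Three-Way Trade-Off Theorem)**:** *Let $M=3$. For every machine there is a single $g\in\mathcal G$ such that, for all three pairs,*

$$
\varepsilon_{ij}\,\varepsilon_{ji}\ \ge\ \frac{\rho^2}{4e}\,\varepsilon_{ii}\,\varepsilon_{jj}\,e^{-S(g_{ij}+g_{ji})}.
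$$

*Conversely, for every $g\in\mathcal G$ with positive entries, there are machines with $\varepsilon_{ii}\to1$ and $\varepsilon_{ij}\varepsilon_{ji}=O(e^{-S(g_{ij}+g_{ji})})$ for all pairs.*

*Proof: See Appendix E.* $\square$

To pass to the minimax error, define

$$
E^+=\max_{g\in\mathcal G}\ \min_{i<j}\frac{g_{ij}+g_{ji}}2,
$$

$$
E^-=\max_{g\in\mathcal G}\ \min\Big\{\min_{i<j}\frac{g_{ij}+g_{ji}}2,\ \frac{g_{12}+g_{23}+g_{31}}3,\ \frac{g_{21}+g_{32}+g_{13}}3\Big\}.
$$

Both are finite-dimensional convex programs that do not involve $S$.

**Theorem 3** (Three-Way Exponent Theorem)**:** *In the three-way scenario,*

$$
\Omega(e^{-SE^+})\le\delta^*(S)\le O(e^{-SE^-}),\qquad E^-\le E^+\le\frac{1+\sqrt2}{2}\,E^- .
$$

*If some permutation of the alphabet exchanges two hypotheses and preserves the third, then $E^-=E^+$ and $\delta^*(S)\asymp e^{-SE^+}$.*

*Proof: See Appendix E.* $\square$

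**Corollary 2** (Symmetric Ternary Corollary)**:** *On the alphabet $\{1,2,3\}$, let $P_i$ give mass $a$ to $i$ and mass $b<a$ to each other symbol. Then the three-way error satisfies*

$$
\delta^*(S)\asymp\Big(\frac{2b^2}{a(a+b)}\Big)^{S/3}.
$$

*Proof: See Appendix E.* $\square$

For $a=1/2$ and $b=1/4$, the optimal error is of order $3^{-S/3}$. The pairwise lower bound is only of order $2^{-S}$.

### 3.3 Machines with few branching states

Call a state *branching* if it can move to three or more other states. For $M=3$, the machines of Lemma 3 have at most ten branching states.

**Theorem 4** (Few-Branchings Theorem)**:** *For every triple of hypotheses, an irreducible machine with $k$ branching states has three-way error at least $\frac14\rho^{\,k+3}e^{-SE^-}$.*

*Proof: See Appendix F.* $\square$

Hence $E^-$ is the exact exponent for every triple among irreducible machines with $o(S)$ branching states.

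### 3.4 Any number of coins

**Theorem 5** (Many-Coins Theorem)**:** *For coins with biases $0<p_1<\dots<p_M<1$, the $M$-way error satisfies $\delta^*(S)\asymp e^{-SE}$, where*

$$
\frac1E=2\sum_{i=1}^{M-1}\frac1{\Delta_{i,i+1}},\qquad\Delta_{i,i+1}=\ln\frac{p_{i+1}(1-p_i)}{p_i(1-p_{i+1})}.
$$

*Proof: See Appendix F.* $\square$

## 4 Wider picture and conclusion

With two hypotheses, a state is worth one number, $\Delta_{12}$. With more hypotheses, it is worth a vector of gains, and a machine must divide its states among such vectors. This accounting is exact for a simple null against a composite alternative, and for the pairwise confusions among three hypotheses.

Two questions remain open. For a triple with $E^-<E^+$, we have not excluded that an unrestricted machine beats $E^-$, although we conjecture that none does. For $M\ge4$ hypotheses on a non-binary alphabet, we do not determine the $M$-way exponent.

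## Appendix A

### Reduction to positive machines

Given any machine, let $\nu_\eta$ mix its initial state, with weight $1-\eta$, and the uniform distribution on states, with weight $\eta$. At each time, with probability $\eta$, replace the transition by a fresh draw from $\nu_\eta$. Also mix the announcement rule with the uniform rule, with weight $\eta$. The resulting machine is positive.

If $Q_j$ is the original transition matrix under $P_j$, the new stationary law is $\eta\sum_{t\ge0}(1-\eta)^t\nu_\eta Q_j^t$. This tends to $\pi_j$ as $\eta\to0$, because Cesàro convergence implies Abel convergence. So all $\varepsilon_{ij}$ converge. The lower bounds in Theorems 1, 2 and 5 are preserved in this limit. For Theorem 2, pass to a subsequence along which $g\in\mathcal G$ converges.

### Averaging

Let $y=\sum_su_sy^s$, where the vectors $y^s$ are positive and the weights $u_s\ge0$ are not all zero. For each $i$, some index $s$ satisfies

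$$
\sum_{j\ne i}\frac{y_i}{y_j}\,y^s_j\le(M-1)\,y^s_i. \tag{1}
$$

Indeed, the two sides have the same $u$-weighted sum.

### The Markov chain tree theorem

We use the following classical result; see [6]. In an irreducible finite Markov chain, the stationary probability of a state $r$ is proportional to

$$
Z(r)=\sum_Tw(T).
$$

Here $T$ ranges over spanning trees directed toward $r$, and $w(T)$ is the product of the transition probabilities on the edges of $T$.

## Appendix B

### Single-State Lemma (Lemma 1)

Let $K=\{(P_j(f))_j:f\ge0,\ P_i(f)=1\}$. This set is compact and convex, and all coordinates of its members lie in $[\rho,1/\rho]$. Every element of $R(s)$ is a positive multiple of $(\pi_j(s)a_j)_j$ for some $a\in K$.

By assumption, there is $a'\in K$ for which the positive numbers

$$
\nu_j=e^{b_j}\frac{\pi_j(s)\,a'_j}{\pi_i(s)}\qquad(j\ne i)
$$

sum to at most $1$. Let $a^*$ maximize $\sum_{j\ne i}\nu_j\ln a_j$ over $K$. The derivative at $a^*$ toward any $a\in K$ is nonpositive, so

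$$
\sum_{j\ne i}\nu_j\frac{a_j}{a^*_j}\le\sum_{j\ne i}\nu_j\le1. \tag{2}
$$

This is the optimality condition for a log-optimal portfolio [11].

Take the step $d_j=\ln(a'_j/a^*_j)$, which has $d_i=0$. Then $e^{b'_j}\le e^{b_j}a'_j/a^*_j$. For every $a\in K$, inequality (2) gives

$$
\sum_{j\ne i}e^{b'_j}\frac{\pi_j(s)\,a_j}{\pi_i(s)}\le\sum_{j\ne i}\nu_j\frac{a_j}{a_j^*}\le1 .
$$

Hence $R(s)\subseteq H_i(b')$. $\square$

### Sweep Lemma (Lemma 2)

Apply (1) to the vectors $\pi(s)$ with weights $u_i(s)$. It gives a state $r$ with

$$
\sum_{j\ne i}e^{b_{ij}(0)}\pi_j(r)\le\rho\,\pi_i(r).
$$

Since $P_j(f)\le P_i(f)/\rho$ for every $f\ge0$, the halfspace $H_i(b_i(0))$ captures $r$.

Now suppose that the set $A$ of states captured by $H_i(b)$ is nonempty and does not contain every state. Define the flow vectors

$$
F(s,s')=\big(\pi_j(s)\,P_j(W(s'|s,\cdot))\big)_j\in R(s).
$$

Stationarity under each hypothesis gives

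$$
\sum_{s\in A,\ s'\notin A}F(s,s')=\sum_{s\notin A,\ s'\in A}F(s,s').
$$

The linear functional $y\mapsto y_i-\sum_{j\ne i}e^{b_j}y_j$ is nonnegative on every term on the left. It is therefore nonnegative on some term on the right. So $R(s)$ meets $H_i(b)$ for some $s\notin A$.

By Lemma 1, one step captures $s$, and all of $A$ remains captured. Repeating this at most $S-1$ times captures every state. $\square$

## Appendix C

### Construction Lemma (Lemma 3)

We describe transitions by *rates*, which are nonnegative functions of the current sample. Multiplying all rates by a small common constant turns them into probabilities, with the machine otherwise staying put. This does not change any stationary law.

*One block.* Fix a hypothesis $i$, a step $d$ defined by $f$ and $h$, and an integer $L\ge0$. The block has states $z_0,\dots,z_L,w$, with the following transitions:

- $z_k\to z_{k+1}$ at rate $e^{d_i}h(x)$, and $z_{k+1}\to z_k$ at rate $f(x)$;
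- $z_0\to w$, $z_L\to w$ and $w\to z_0$, each at a constant rate $\eta$. If $L=0$, the first two rates add.

Balance at $w$ gives $\pi_j(w)=\pi_j(z_0)+\pi_j(z_L)$. As $\eta\to0$, the remaining balance equations become those of the path alone. Their solution has $\pi_j(z_{k+1})/\pi_j(z_k)=e^{d_i-d_j}$. Therefore

$$
\frac{\pi_j(w)}{\pi_j(z_0)}\longrightarrow1+e^{L(d_i-d_j)}. \tag{3}
$$

*The arms.* By Carathéodory's theorem, there are steps $d^{ik}$ and weights $t_{ik}\ge0$, with $\sum_{i,k}t_{ik}\le1$, such that

$$
g_{ij}=\sum_{k=1}^Mt_{ik}\,(d^{ik}_i-d^{ik}_j)_+ .
$$

Set $L_{ik}=\lfloor t_{ik}(S-M^2-1)\rfloor$. Arm $i$ consists of the $M$ corresponding blocks in series, with the state $w$ of each block serving as $z_0$ of the next. Call its first state $r_i$. Identify the last states of all arms as one hub $o$. The number of states is $1+\sum_{i,k}(L_{ik}+1)\le S$. Only the hub and the states $z_0$ can be branching.

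The stationary law of the whole machine satisfies the balance equations of each block separately. For the first block of an arm, this is immediate at every state except $w$, and summing those equations gives the one at $w$. The same argument then applies to the next block. By (3),

$$
\frac{\pi_j(o)}{\pi_j(r_i)}\longrightarrow\Pi_{ij}:=\prod_{k=1}^M\Big(1+e^{L_{ik}(d^{ik}_i-d^{ik}_j)}\Big).
$$

We have $\Pi_{jj}=2^M$. Since $1+e^z\ge e^{z_+}$ and every gain is at most $2\ln(1/\rho)$, we also have

$$
\Pi_{ij}\ge\rho^{\,2(M^2+M+1)}e^{Sg_{ij}}\qquad(i\ne j).
$$

*The announcements.* Let $r_i$ announce $i$, and let the other states announce anything. Multiply all rates out of $r_i$ by $\zeta e^{-\lambda_i}$. This multiplies its unnormalized stationary weight by $e^{\lambda_i}/\zeta$ and leaves the other weights unchanged.

Letting $\zeta\to0$ and then $\eta\to0$ gives

$$
\varepsilon_{ij}\longrightarrow\frac{e^{\lambda_i}/\Pi_{ij}}{\sum_le^{\lambda_l}/\Pi_{lj}}\le e^{\lambda_i-\lambda_j}\frac{\Pi_{jj}}{\Pi_{ij}} .
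$$

Sufficiently small positive $\eta$ and $\zeta$ prove the lemma with $C=2^{M+1}\rho^{-2(M^2+M+1)}$. $\square$

## Appendix D

### Composite Alternative Theorem (Theorem 1)

For the lower bound, take a positive machine and apply Lemma 2 with $i=1$. The total decrease $b_1(0)-b_1(m_1)$ lies in $(S-1)G_1$. Hence some $j\ne1$ satisfies

$$
b_{1j}(m_1)\ge b_{1j}(0)-(S-1)\Gamma .
$$

The final halfspace contains every $\pi(s)$, so it contains $\sum_s(1-u_1(s))\pi(s)=(1-\varepsilon_{1l})_l$. Therefore

$$
\frac{1-\varepsilon_{11}}{1-\varepsilon_{1j}}\ \ge\ e^{b_{1j}(m_1)}\ \ge\ \frac{\rho\,\varepsilon_{11}}{(M-1)\,\varepsilon_{1j}}\,e^{-(S-1)\Gamma}.
$$

Both $1-\varepsilon_{11}$ and $\varepsilon_{1j}$ are at most $\delta$, which proves the stated inequality.

For the upper bound, let the first row of $g$ attain $\Gamma$ and let the other rows be zero. Apply Lemma 3 with $\lambda_1=S\Gamma/2$ and $\lambda_j=0$ for $j\ne1$. Then $\varepsilon_{1j}$ and $\varepsilon_{j1}$ are both at most $Ce^{-S\Gamma/2}$. The error is at most $(M-1)Ce^{-S\Gamma/2}$. $\square$

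### Two-Sided Coin Corollary (Corollary 1)

For a coin, $P(f)/P(h)$ is a ratio of positive affine functions of the bias, so it is monotone in the bias. Every step therefore has at most one nonzero gain coordinate for hypothesis $1$. The gains $(\Delta_{12},0)$ and $(0,\Delta_{13})$ are attained by the indicators of heads and tails, in the two orders. So $G_1$ is the triangle spanned by these points and $0$. Maximizing the smaller coordinate gives the formula. $\square$

## Appendix E

### Three-Way Trade-Off Theorem (Theorem 2)

The second statement is Lemma 3 with $\lambda=0$. For the first, take a positive machine and apply Lemma 2 to each $i$. We will stop the three sweeps so that no state is counted twice. We use the implication

$$
H_i(b_i)\cap H_j(b_j)\ne\emptyset\quad\Longrightarrow\quad b_{ij}+b_{ji}\le0, \tag{4}
$$

which follows by multiplying $e^{b_{ij}}y_j\le y_i$ and $e^{b_{ji}}y_i\le y_j$.

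*Balancing the sweeps.* Interpolate each $b_{ij}(t)$ linearly on $[0,m_i]$. Extend it continuously to $\mathbb R$ with slope $-1$ outside this interval. Then $b_{ij}$ is nonincreasing, and $b_{ij}(t)+t$ is bounded. Consider the three equations

$$
b_{ij}(t_i)+b_{ji}(t_j)=1\qquad(i<j). \tag{5}
$$

They can be written as $\Lambda t=\Psi(t)$, where $\Psi$ is bounded and continuous and

$$
\Lambda t=(t_1+t_2,\ t_1+t_3,\ t_2+t_3).
$$

The map $\Lambda$ is invertible, so Brouwer's theorem applied to $\Lambda^{-1}\Psi$ gives a solution. By (4), the halfspaces $H_i(b_i(t_i))$ are pairwise disjoint.

*Counting states.* We claim that there are $\tau_i\in[0,m_i]$ with

$$
\tau_1+\tau_2+\tau_3\le S,\qquad b_{ij}(\tau_i)+b_{ji}(\tau_j)\le1\quad(i\ne j). \tag{6}
$$

First suppose that $t_i<m_i$ for all $i$. Set $\tau_i=(t_i)_+$. The pair inequalities follow from (5) and monotonicity. If $t_i\ge0$, then $H_i(b_i(t_i))$ captures at least $\lfloor t_i\rfloor+1\ge\tau_i$ states. The captured sets are disjoint, so $\sum_i\tau_i\le S$.

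Otherwise $t_i\ge m_i$ for some $i$, and $H_i(b_i(t_i))$ captures every state. Let $j,k$ be the other indices. Disjointness forces $t_j,t_k<0$, since a sweep captures a state at every nonnegative time. Set $\tau_i=m_i$ and $\tau_j=\tau_k=0$. The inequality for $\{j,k\}$ follows from (5) and monotonicity. The halfspaces $H_i(b_i(m_i))$ and $H_j(b_j(0))$ capture a common state, so (4) gives the inequality for $\{i,j\}$. The pair $\{i,k\}$ is handled in the same way. This proves (6).

*Conclusion.* Put $g_{ij}=(b_{ij}(0)-b_{ij}(\tau_i))/S$. Row $i$ lies in $(\tau_i/S)G_i$, so $g\in\mathcal G$. By (6),

$$
\ln\frac{\rho^2\,\varepsilon_{ii}\varepsilon_{jj}}{4\,\varepsilon_{ij}\varepsilon_{ji}}=b_{ij}(0)+b_{ji}(0)\le1+S(g_{ij}+g_{ji}).\qquad\square
$$

### Three-Way Exponent Theorem (Theorem 3)

*The error bounds.* For the array $g$ of Theorem 2, some pair has $g_{ij}+g_{ji}\le2E^+$. A machine with error $\delta$ therefore satisfies $\delta^2\ge\frac{\rho^2}{4e}(1-\delta)^2e^{-2SE^+}$.

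Now let $g$ attain $E^-$. The complete digraph on three vertices with edge lengths $g_{ij}-E^-$ has no negative cycle. Hence the difference constraints $\lambda_i-\lambda_j\le S(g_{ij}-E^-)$ have a solution. Lemma 3 then gives $\varepsilon_{ij}\le Ce^{-SE^-}$ for all $i\ne j$.

*The symmetric case.* The set $\mathcal G$ is invariant under the given transposition. Average a maximizer for $E^+$ with its image. By concavity, the average is still a maximizer. Its two directed triangles have equal sums, each being half the sum of all six entries. Each sum is thus at least $3E^+$, so $E^-=E^+$.

*Dual forms.* A *circulation* is an array $\alpha_{ij}\ge0$, $i\ne j$, with $\sum_j\alpha_{ij}=\sum_j\alpha_{ji}$ for every $i$. Define

$$
\kappa(\alpha)=\max_{g\in\mathcal G}\sum_{i\neq j}\alpha_{ij}g_{ij}=\max_i\max_d\sum_{j\ne i}\alpha_{ij}(d_i-d_j)_+ .
$$

Every circulation is a nonnegative combination of directed cycles. By the minimax theorem, $E^-$ is the minimum of $\kappa$ over circulations of total mass $1$. Likewise, $E^+$ is its minimum over nonnegative symmetric arrays of total mass $1$.

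*The ratio.* Let $\alpha$ attain $E^-$, and read indices modulo $3$. After relabeling, we can write $\alpha_{i,i+1}=a_i$ and $\alpha_{i+1,i}=a_i-c$, where $0\le c\le\min_ia_i$. If $c=0$, then $E^+=E^-$. Otherwise, let $\sigma$ be the symmetric array whose weight on the pair $\{i,i+1\}$ is

$$
\sigma_i=a_i-c+\frac{c^2}{2a_{i+1}}\ \le\ a_i-\frac c2 .
$$

Fix a step $d$, and set $x=(d_1-d_2)_+$ and $y=(d_1-d_3)_+$. Using $d$ with hypothesis $1$, and $-d$ with hypothesis $3$, we obtain

$$
a_1x+(a_3-c)y\le\kappa(\alpha),\qquad a_3y\le\kappa(\alpha).
$$

Average these inequalities with weights $1-c/(2a_1)$ and $c/(2a_1)$. This gives

$$
\sigma_1x+\sigma_3y\le\Big(a_1-\frac c2\Big)x+\sigma_3y\le\kappa(\alpha).
$$

The same argument applies cyclically, so $\kappa(\sigma)\le\kappa(\alpha)=E^-$.

By the AM–GM inequality, $(2-\sqrt2)^2a+c^2/a\ge2(2-\sqrt2)c$. This rearranges to

$$
2a-2c+\frac{c^2}a\ge(2\sqrt2-2)(2a-c).
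$$

Summing over $a=a_1,a_2,a_3$ shows that $\sigma$ has total mass at least $2\sqrt2-2$. Normalizing $\sigma$ gives $E^+\le E^-/(2\sqrt2-2)=\frac{1+\sqrt2}2E^-$. $\square$

### Symmetric Ternary Corollary (Corollary 2)

The function $\kappa$ is convex and invariant under all relabelings. So $E^+$ is attained at $\alpha_{ij}=1/6$, and

$$
E^+=\tfrac16\max_d\big[(d_1-d_2)_++(d_1-d_3)_+\big].
$$

If at most one term is positive, the bracket is at most $\Delta_{12}=2\ln(a/b)$. If both are positive, it equals

$$
\ln\frac{P_1(f)^2}{P_2(f)P_3(f)}+\ln\frac{P_2(h)P_3(h)}{P_1(h)^2}\le2\ln\frac ab+2\ln\frac{a+b}{2b}.
$$

The second term is bounded using AM–GM and the pointwise inequality $P_2+P_3\le\frac{a+b}bP_1$. Equality holds for $f=\mathbf 1_{\{1\}}$ and $h=\mathbf 1_{\{2,3\}}$. Thus $E^+=\frac13\ln\frac{a(a+b)}{2b^2}$, and the symmetric case of Theorem 3 applies. $\square$

## Appendix F

Under $P_j$, write the tree theorem as $\pi_j(r)=Z_j(r)/Z_j$, with tree weights $w_j(T)$. Both lower bounds below are trivial when the error $\delta$ exceeds $1/2$, so assume $\delta\le1/2$.

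### Few-Branchings Theorem (Theorem 4)

Let $\alpha$ be a circulation of mass $1$ with $\kappa(\alpha)=E^-$. Set $\ell_i(v)=\sum_{j\ne i}\alpha_{ij}(v_i-v_j)$. Since $\alpha$ is a circulation, $\ell_1+\ell_2+\ell_3=0$.

By (1), for each $i$ there is a state $r_i$ with $\pi_j(r_i)\le4\delta\,\pi_i(r_i)$ for both $j\ne i$. The normalizers $Z_j$ cancel in the following sum, so

$$
\ln\frac1{4\delta}\le\sum_i\sum_{j\ne i}\alpha_{ij}\ln\frac{Z_i(r_i)}{Z_j(r_i)} .
$$

Draw a tree directed toward $r_i$ with probability proportional to $w_i(T)$. Jensen's inequality gives

$$
\ln\frac{Z_i(r_i)}{Z_j(r_i)}\le\mathbb E\ln\frac{w_i(T)}{w_j(T)}.
$$

Hence there are trees $T_1,T_2,T_3$ with

$$
\ln\frac1{4\delta}\le\sum_i\ell_i\big((\ln w_j(T_i))_j\big).
$$

Split the right side according to the state at which each edge starts. The three roots and the branching states contribute at most $\ln(1/\rho)$ each.

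At any other state, two of the three trees use the same edge. Let its transition function be $h$, and let the remaining tree $T_i$ use an edge with transition function $f$. Because the $\ell$'s sum to zero, this state contributes $\ell_i(d)$, where $d$ is the step defined by $f$ and $h$. This is at most $\kappa(\alpha)$. Therefore $\ln\frac1{4\delta}\le SE^-+(k+3)\ln\frac1\rho$. $\square$

### Many-Coins Theorem (Theorem 5)

Take a positive machine. Each transition probability is a nonnegative combination of $p_j$ and $1-p_j$. We may assume that there are exactly $S$ states, since the bound decreases with $S$. As in [6], the tree theorem gives coefficients $c_{ik}\ge0$ with

$$
\varepsilon_{ij}=\sum_{k=0}^{S-1}c_{ik}\,y^k_j,\qquad y^k_j=\frac{p_j^k(1-p_j)^{S-1-k}}{Z_j}.
$$

By (1), for each $i$ there is $k_i$ with $y^{k_i}_j\le2M\delta\,y^{k_i}_i$ for all $j\ne i$. Multiplying the inequalities for $(i,i+1)$ and $(i+1,i)$ gives

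$$
(k_{i+1}-k_i)\,\Delta_{i,i+1}\ge2\ln\frac1{2M\delta}.
$$

Divide by $\Delta_{i,i+1}$ and sum over $i$. Since $k_M-k_1\le S-1$, we obtain $\delta\ge e^{-(S-1)E}/(2M)$.

For the upper bound, use a path on $\{0,\dots,S-1\}$ that moves up on heads and down on tails. Set $k_1=0$ and

$$
k_{i+1}-k_i=\lfloor2E(S-1)/\Delta_{i,i+1}\rfloor .
$$

For large $S$ these are distinct states of the path. Let $k_i$ announce $i$, and slow its outgoing transitions as in Appendix C. In the limit, the probability of announcing $i$ is proportional to $e^{\lambda_i+k_i\theta}$, where $\theta$ is the log-odds of the true coin.

Choose $\lambda$ so that the weights of $i$ and $i+1$ agree at the midpoint of the log-odds of coins $i$ and $i+1$. Under coin $j$, each move away from index $j$ across a pair $\{i,i+1\}$ divides the weight by at least

$$
e^{(k_{i+1}-k_i)\Delta_{i,i+1}/2}=\Omega(e^{SE}).
$$

The error is therefore $O(e^{-SE})$. $\square$

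## Appendix G: Related work

### Lower bounds

Balancing stationary flow across a cut is the method of Hellman and Cover [1]. Lemma 2 extends it to vectors of likelihoods, with the log-optimality condition [11] selecting each step. Growing disjoint regions around terminals resembles the moats used in network design [12]. Leighton and Rivest [6] used the tree theorem to bound finite-memory estimation of a bias, and Theorem 5 is a short application of their polynomial representation.

### Constructions

Counters with rarely exited decision states are due to [1]. Lemma 3 adds the bypass and composes counters in series. Sequences of binary tests are used in [8]. Like those of [1], our machines are randomized and are not designed to converge quickly. Deterministic machines can have smaller exponents even with two hypotheses [7].
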